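\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\eta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Vol}{\mathrm{Vol}\{\calS_n\}}
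\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Volume-Based Lower Bounds on the Capacity of the
Input-Constrained Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav and Shamai derived two lower bounds on the capacity of the Gaussian
channel when every input vector must satisfy $k$ additive cost constraints.
Both rest on a Legendre-transform formula for the volume exponent of the
admissible set. The formula holds if, at some point, the log-partition function
has a gradient matching the cost limits and a positive definite Hessian. We give
a short proof under this hypothesis. The indicator of the admissible set lies
between one exponential and a signed sum of $k+2$ exponentials, and after
integration it remains only to check the signs of $k+1$ derivatives. No limit
theorem of probability is needed. The same argument covers sliding-window
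constraints, under the original differentiability conditions but without the
assumption of ergodicity.

The first capacity bound, for continuous inputs, follows as before from the
entropy power inequality. For memoryless constraints, and under the same
hypothesis, we obtain the second bound from Jensen's inequality. We also show
that it equals the mutual information of a single channel use with the
maximum-entropy input.\\

\noindent
{\bf Index Terms:} Gaussian channel, input constraints, volume exponent,
reverse Chernoff bound, entropy power inequality, R\'enyi entropy.
\end{abstract}

\section{Introduction}

The capacity of the Gaussian channel is explicit under an average power
constraint \cite{Shannon48}, but seldom under any other. A peak-power limit
already makes the optimal input discrete, and the capacity must then be found
numerically \cite{Smith71}. A common remedy is to draw the input uniformly from
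the admissible set and to apply the entropy power inequality (EPI). This bounds
the capacity from below in terms of the volume of that set (see, e.g.,
\cite{JA16}, \cite{TKB17}).

Merhav and Shamai \cite{MS25} developed this idea for general constraints of the
form
\begin{equation}
\label{constraints}
\sum_{i=m}^n\phi_j(x_{i-m+1},\ldots,x_i)\le n\Gamma_j,\qquad j=1,\ldots,k.
\end{equation}
Their central result \cite[Lemma 1]{MS25} states that, under a regularity
condition, the exponential growth rate of the volume is a Legendre transform of
the log-partition function. They deduce two capacity bounds from it, one through
the EPI and one through a direct estimate of the mutual information.

The volume formula is a variant of Cram\'er's theorem (see also \cite{KP21},
\cite{MW25}). Its upper half is the Chernoff bound, and the work lies in its
lower half. In \cite{MS25}, the lower half is proved by passing to a tilted
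distribution and invoking the multivariate central limit theorem, which is
replaced by an ergodicity assumption when $m\ge2$. The textbook proofs
\cite[Sections 2.2, 2.3]{DZ98} also tilt, and then apply either the law of large
numbers or the large deviations upper bound to the tilted distribution. The
one-dimensional proof of Cerf and Petit \cite{CP11} uses subadditivity,
truncation and convex duality instead.

In this work, we prove the lower half in the same way as the upper half, by
integrating a pointwise inequality. For real $s_0,s_1,\ldots,s_k$, non-negative
$\theta_1,\ldots,\theta_k$, and $t>0$,
\begin{equation}
\label{sandwich}
e^{s_0}\bigg(1-\sum_{j=0}^k e^{ts_j}\bigg)
\;\le\;\calI\{s_1\le0,\ldots,s_k\le0\}
\;\le\;\exp\bigg\{-\sum_{j=1}^k\theta_js_j\bigg\},
\end{equation}
where $\calI$ is the indicator function. The right inequality is clear. The left
side is positive only if all $k+1$ numbers $s_j$ are negative, and then it is a
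product of two factors smaller than one. When the $s_j$ are affine functions of
the total costs, every exponential in (\ref{sandwich}) integrates to a partition
function. The rest is first-order calculus. Independence plays no role, so one
proof serves for all $m$.

The idea of subtracting Chernoff bounds from a moment generating function is not
ours. It underlies the G\"artner--Ellis theorem \cite[Section 2.3]{DZ98} and the
scalar reverse Chernoff bounds of Bagdasarov and Ostrovskii \cite{BO95} and
Theodosopoulos \cite{Theo07}. The closest result known to us is the scalar
three-term bound of Zhang and Zhou \cite[Lemma 1]{ZZ20}, which is essentially
the integrated form of (\ref{sandwich}) for $k=1$. We add the pointwise form for
$k$ constraints, and the observation that it yields the whole volume formula. We
use none of these results. The only non-elementary result that we quote is the
EPI, and only for the bound named after it and for comparison with that bound.

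The paper is organized as follows. Section \ref{sec:setup} fixes the notation
and the model. Section \ref{sec:epi} recalls the EPI bound, states the volume
formula, and discusses an example and constraints with memory. Section
\ref{sec:direct} treats the second capacity bound, and Section
\ref{sec:summary} concludes. The volume formula is proved in Appendix A.
Appendix B, which the main argument does not need, weakens its hypothesis for
$m=1$.

\section{Notation, Model, and Objective}
\label{sec:setup}

\subsection{Notation}

Capital letters stand for random variables, and boldface letters for vectors. We
write $x_i^j$ for $(x_i,\ldots,x_j)$, $\bullet$ for the inner product in
$\reals^k$, $\be_j$ for the $j$th unit vector, and $\one$ for the all-one
vector. Vector inequalities, including strict ones, hold in every component.
Expectation, differential entropy and mutual information are denoted by
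$\bE\{\cdot\}$, $h(\cdot)$ and $I(\cdot\,;\cdot)$. Logarithms are natural.

\subsection{Model}

The channel is $Y_i=X_i+W_i$, where the $W_i$ are i.i.d.\
$\mathcal{N}(0,\sigma^2)$ and independent of the input. Its transition density
is denoted by $p(\cdot|\cdot)$. The input alphabet is a Borel set
$\calX\subseteq\reals$ with a $\sigma$-finite measure $\mathrm{d}x$, and volume
refers to the product measure. The main cases are Lebesgue measure (continuous
inputs) and counting measure (discrete inputs).

Given measurable costs $\bphi=(\phi_1,\ldots,\phi_k)$ on $\calX^m$ and limits
$\bGamma\in\reals^k$, define the excess cost and the admissible set by
\begin{equation}
\bs(\bx)\dfn\sum_{i=m}^n\bphi(x_{i-m+1}^i)-n\bGamma,\qquad
\calS_n\dfn\{\bx\in\calX^n:~\bs(\bx)\le0\}.
\end{equation}
The constraints are called {\em memoryless} if $m=1$. A vector with an infinite
cost is never admissible, so we omit such vectors from all integrals. For $m=1$,
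this means deleting letters from $\calX$. A constraint with costs in
$\{0,\infty\}$ and limit zero, such as a peak-power constraint, then holds
automatically and is dropped from the list.

The capacity and the {\em volume exponent} are
\begin{equation}
C(\bGamma)\dfn\liminf_{n\to\infty}\frac1n\sup I(\bX;\bY),\qquad
v(\bGamma)\dfn\lim_{n\to\infty}\frac1n\log\Vol,
\end{equation}
where the supremum is over input distributions concentrated on $\calS_n$. We do
not presume that the second limit exists, and we write $\overline{v}$ and
$\underline{v}$ for the corresponding upper and lower limits. Since the output
density is bounded, $h(\bY)$ is always defined in $(-\infty,\infty]$, and
\begin{equation}
\label{mi}
I(\bX;\bY)=h(\bY)-\frac n2\log(2\pi e\sigma^2).
\end{equation}

\subsection{Objective}

We wish to prove, as directly as possible, the volume formula of \cite{MS25},
its extension to $m\ge2$, and the two capacity bounds. We do not revisit the
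numerical examples of \cite{MS25}, or its methods for evaluating partition
functions with memory.

\section{The Volume Exponent and the EPI Bound}
\label{sec:epi}

\subsection{Background on the EPI Bound}

The EPI \cite[Theorem 17.7.3]{CT06} states that
$e^{2h(\bX+\bW)/n}\ge e^{2h(\bX)/n}+e^{2h(\bW)/n}$ for independent random
vectors in $\reals^n$ with densities, provided that the three entropies exist.
Suppose that the input is continuous and that $v(\bGamma)$ exists and is finite.
A uniform input on $\calS_n$ has $h(\bX)=\log\Vol$, so the EPI and (\ref{mi})
give, for every $m$,
\begin{equation}
\label{epi}
C(\bGamma)\ge C_{\rm EPI}(\bGamma)\dfn
\frac12\log\left[1+\frac{e^{2v(\bGamma)}}{2\pi e\sigma^2}\right].
\end{equation}
This step is standard, and we keep it as in \cite{MS25}. The task is to evaluate
$v(\bGamma)$.

\subsection{The Volume Exponent}

For $\btheta\in\reals^k$, let
\begin{equation}
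\label{Gdef}
G_n(\btheta)\dfn\frac1n\log\int e^{-\btheta\bullet\bs(\bx)}\dd\bx,\qquad
G(\btheta)\dfn\limsup_{n\to\infty}G_n(\btheta),\qquad
\omega(\bGamma)\dfn\inf_{\btheta\ge0}G(\btheta).
\end{equation}
In the notation of \cite{MS25},
$G(\btheta)=\btheta\bullet\bGamma+\psi(\btheta)$, where $\psi$ is the
log-partition function. For memoryless constraints, $G_n=G$ and
\begin{equation}
\psi(\btheta)=\log Z(\btheta),\qquad
Z(\btheta)\dfn\int_{\calX}e^{-\btheta\bullet\bphi(x)}\dd x.
\end{equation}
For $m\ge2$, it is assumed in \cite{MS25} that $G_n$ converges. Accordingly,
whenever we call $G$ differentiable at a point, we include the requirement that
$G_n$ converge to a finite limit in a neighborhood of that point.

By H\"older's inequality, $G$ is convex. Hence $\omega(\bGamma)$ is unchanged if
the infimum is restricted to $\btheta>0$, as in \cite{MS25}, provided that
$G<\infty$ at one such point.

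The following theorem is proved in Appendix A.

\begin{theorem}
\label{thm:volume}
Let $m\ge1$.
\begin{enumerate}
\item $\overline{v}\le\omega(\bGamma)$.
\item Suppose that $G$ is twice differentiable, with a positive definite
Hessian, at a point $\btheta\ge0$ where
\begin{equation}
\label{kkt}
\nabla G(\btheta)\ge0\qquad\mbox{and}\qquad\btheta\bullet\nabla G(\btheta)=0.
\end{equation}
Then $v(\bGamma)$ exists, and $v(\bGamma)=\omega(\bGamma)=G(\btheta)$.
\end{enumerate}
\end{theorem}

A few comments are in order.\\

\noindent
1. {\em The original statement.} Lemma 1 of \cite{MS25} is the case where $m=1$
and $\nabla G(\btheta)=0$, that is, $\nabla\psi(\btheta)=-\bGamma$. Condition
(\ref{kkt}) also admits inactive constraints, at no cost to the proof.\\

\noindent
2. {\em Why the proof works.} We apply (\ref{sandwich}) with
$s_0=-\bbeta\bullet\bs-n\delta$, where $\bbeta$ is close to $\btheta$ and
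$\delta$ is small. The terms $j=1,\ldots,k$ remove the vectors that violate a
constraint. The term $j=0$ removes those on which the weight $e^{s_0}$ exceeds
one. We choose $\bbeta$ and $\delta$ so that each of these $k+1$ terms moves the
exponent downhill.\\

\noindent
3. {\em A weaker reading of the hypothesis.} For $m=1$, let
$f_{\btheta}(x)\dfn e^{-\btheta\bullet\bphi(x)}/Z(\btheta)$. At an interior
point of $\{Z<\infty\}$, the gradient of $G$ is $\bGamma-\bE\{\bphi(X)\}$ and
its Hessian is the covariance matrix of $\bphi(X)$, where $X\sim f_{\btheta}$.
The hypothesis of \cite{MS25} could be read as a condition on these two moments
alone, which would allow $\btheta$ to be a boundary point. Appendix B covers
this reading too.\\

\noindent
4. {\em Equality constraints.} A pair of opposite costs makes the Hessian
singular. Such pairs, which are discussed informally in \cite{MS25}, therefore
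lie outside part 2 of both Lemma 1 there and Theorem \ref{thm:volume} here.

\subsection{An Example}

\noindent
{\bf Example 1 -- peak and average power.} Let $\calX=[-A,A]$ with Lebesgue
measure, and let $m=k=1$, $\phi(x)=x^2$ and $\Gamma=P>0$. Then
\begin{equation}
G(\theta)=\theta P+\log\int_{-A}^Ae^{-\theta x^2}\dd x
\end{equation}
is smooth on $\reals$, has $G''>0$, and tends to infinity as $\theta\to\infty$.
Its minimizer over $\theta\ge0$ satisfies (\ref{kkt}). Since $G'(0)=P-A^2/3$,
the minimizer is zero exactly when $P\ge A^2/3$. Theorem \ref{thm:volume} thus
gives $v(P)=\min_{\theta\ge0}G(\theta)$, whether or not the average power
constraint is active. $\Box$

\subsection{Constraints with Memory}

Theorem \ref{thm:volume} already allows $m\ge2$. However, the extension in
\cite[Section 3.4]{MS25} is stated under a different set of assumptions: (i)
twice differentiability of $\psi$, (ii) solvability of a perturbed gradient
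equation, and (iii) ergodicity of an associated Markov process. The second of
these suffices.

\begin{corollary}
\label{cor:memory}
Let $m\ge1$. Suppose that for every small $\epsilon>0$, there is a point
$\btheta_\epsilon\ge0$ at which $G$ is differentiable and
$\nabla G(\btheta_\epsilon)=\epsilon\one$, that is,
$\nabla\psi(\btheta_\epsilon)=-(\bGamma-\epsilon\one)$. Then $v(\bGamma)$ exists
and equals $\omega(\bGamma)$.
\end{corollary}

The proof appears at the end of Appendix A. For continuous inputs, and under the
hypothesis of either Theorem \ref{thm:volume} (part 2) or Corollary
\ref{cor:memory}, we may now put $\omega(\bGamma)$ in place of $v(\bGamma)$ in
(\ref{epi}). This is the first capacity bound of \cite{MS25}.

\section{Bounding the Mutual Information Directly}
\label{sec:direct}

Throughout this section, $\bX$ is uniform on $\calS_n$, with density $q_n$, and
$p_n$ is the density of $\bY$. The input may be continuous or discrete.

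\subsection{Memoryless Constraints}

The second bound of \cite[Section 4.1]{MS25} is
\begin{equation}
\label{second}
C(\bGamma)\ge v(\bGamma)-\frac12\log(2\pi e\sigma^2)
-\inf_{\bbeta\ge0}\big[\bbeta\bullet\bGamma+\bE\{\log\zeta_{\bbeta}(Y)\}\big],
\end{equation}
where $\zeta_{\bbeta}(y)\dfn\int_{\calX}e^{-\bbeta\bullet\bphi(x)}p(y|x)\dd x$,
and $Y$ has the limiting distribution of one output symbol. That distribution is
identified in \cite{MS25} by an informal argument, for the model of Example 1.
The next theorem gives the bound in a form that involves neither a limiting
distribution nor a second optimization.

\begin{theorem}
\label{thm:direct}
Let $m=1$, and let $\btheta$ satisfy the hypothesis of part 2 of Theorem
\ref{thm:volume}. Let $Y$ be the output of one channel use with input
$X\sim f_{\btheta}$.
\begin{enumerate}
\item $C(\bGamma)\ge I(X;Y)$.
\item The distribution of $Y_1$ converges to that of $Y$, and the right side of
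(\ref{second}) equals $I(X;Y)$.
\end{enumerate}
\end{theorem}

\noindent
{\em Proof.} Let $g$ be the density of $Y$, and let
$\Delta_n\dfn nG(\btheta)-\log\Vol$. By Theorem \ref{thm:volume},
$\Delta_n=o(n)$. The right inequality of (\ref{sandwich}) says that
$q_n(\bx)\le e^{\Delta_n}\prod_if_{\btheta}(x_i)$. Integrating against
$p(\by|\bx)$ gives
\begin{equation}
\label{domination}
p_n(\by)\le e^{\Delta_n}\prod_{i=1}^ng(y_i).
\end{equation}
For every $t>0$, Jensen's inequality and (\ref{domination}) now yield
\begin{equation}
\label{renyi}
h(\bY)\ge-\frac1t\log\int p_n^{1+t}\dd\by
\ge-\frac{1+t}{t}\,\Delta_n-\frac nt\log\int g^{1+t}\dd y.
\end{equation}
Divide by $n$, let $n\to\infty$, and use $-\log u\ge1-u$ to obtain
\begin{equation}
\liminf_{n\to\infty}\frac{h(\bY)}n\ge\int g\cdot\frac{1-g^t}{t}\dd y.
\end{equation}
As $t\downarrow0$, the right side tends to $h(Y)$ by monotone convergence, since
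$g$ is bounded. In view of (\ref{mi}), this proves part 1.

Part 2 serves only to identify this bound with (\ref{second}). For a Borel set
$\calB$ and $t>0$, symmetry, Jensen's inequality and (\ref{domination}) give
\begin{equation}
\Pr\{Y_1\in\calB\}
\le\frac1{nt}\log\bE\exp\bigg\{t\sum_{i=1}^n\calI\{Y_i\in\calB\}\bigg\}
\le\frac{\Delta_n}{nt}+\frac{e^t-1}{t}\Pr\{Y\in\calB\}.
\end{equation}
Let $n\to\infty$ and then $t\downarrow0$. Doing the same for the complement of
$\calB$, we get $\Pr\{Y_1\in\calB\}\to\Pr\{Y\in\calB\}$.

Next, $\zeta_{\btheta}=Z(\btheta)g$, so the bracket in (\ref{second}) equals
$G(\btheta)-h(Y)$ at $\bbeta=\btheta$. No other $\bbeta\ge0$ gives less. To see
this, we may assume that $h(Y)<\infty$. Since
$\zeta_{\bbeta}(Y)=\zeta_{\btheta}(Y)\,
\bE\{e^{-(\bbeta-\btheta)\bullet\bphi(X)}\,|\,Y\}$, Jensen's inequality gives
\begin{equation}
\bbeta\bullet\bGamma+\bE\{\log\zeta_{\bbeta}(Y)\}
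\ge G(\btheta)-h(Y)+(\bbeta-\btheta)\bullet\big(\bGamma-\bE\{\bphi(X)\}\big),
\end{equation}
and the last term is non-negative by (\ref{kkt}). Because
$v(\bGamma)=G(\btheta)$, the right side of (\ref{second}) is
$h(Y)-\frac12\log(2\pi e\sigma^2)=I(X;Y)$. $\Box$\\

We add four comments.\\

\noindent
1. {\em Earlier work.} The achievability of single-letter mutual information
under a cost constraint is classical, and so is the device of dominating a
constrained input by an i.i.d.\ one \cite[Section 7.3]{Gallager68}. The
convergence in part 2 is an instance of Csisz\'ar's conditional limit theorem
\cite{Csiszar84}. The middle term of (\ref{renyi}) is the R\'enyi entropy of
order $1+t$, which is convenient here because it respects pointwise
domination.\\

\noindent
2. {\em The second bound is at least as large as the first.} For continuous
inputs,
$h(X)=\psi(\btheta)+\btheta\bullet\bE\{\bphi(X)\}=v(\bGamma)$ by (\ref{kkt}).
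The scalar EPI then gives $I(X;Y)\ge C_{\rm EPI}(\bGamma)$ under the hypothesis
of Theorem \ref{thm:direct}. This explains the numerical comparisons in
\cite{MS25}.\\

\noindent
3. {\em Non-uniform inputs.} The measure on $\calX$ was arbitrary. With
$e^{\alpha x^2}\mathrm{d}x$ in place of Lebesgue measure in Example 1, the
hypothesis holds for the same reasons. Theorem \ref{thm:direct} then gives the
refined bound of \cite[Appendix B]{MS25} without further calculation.\\

\noindent
4. {\em Weaker hypotheses.} The proof uses only $v(\bGamma)=G(\btheta)$ and
(\ref{kkt}), with $\bGamma-\bE\{\bphi(X)\}$ in the role of the gradient. It
therefore also applies in the boundary case of Appendix B.

If we know only that $v(\bGamma)$ is finite and that $Y_1$ converges in
distribution to some $Y$, then (\ref{second}) still holds, with the infimum
restricted to $\{Z(\bbeta)<\infty\}$. Indeed, as in \cite{MS25}, take logarithms
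in (\ref{domination}), written for $\bbeta$, to get
\begin{equation}
h(\bY)\ge\log\Vol-n\bbeta\bullet\bGamma-n\bE\{\log\zeta_{\bbeta}(Y_1)\}.
\end{equation}
Since $\log\zeta_{\bbeta}$ is continuous and bounded above,
$\limsup_n\bE\{\log\zeta_{\bbeta}(Y_1)\}\le\bE\{\log\zeta_{\bbeta}(Y)\}$.

\subsection{Constraints with Memory}

The first inequality in (\ref{renyi}) holds for every $m$. Suppose that
$0<\Vol<\infty$, and take $t=1$. Bounding $q_n$ by
$e^{-\bbeta\bullet\bs}/\Vol$, where $\bbeta\ge0$, and integrating over $\by$, we
obtain
\begin{equation}
h(\bY)\ge2\log\Vol-\log\iint e^{-\bbeta\bullet[\bs(\bx)+\bs(\bx')]}\,
\frac{e^{-\|\bx-\bx'\|^2/(4\sigma^2)}}{(4\pi\sigma^2)^{n/2}}\dd\bx\dd\bx'.
\end{equation}
This is the basic estimate of \cite[Section 4.2]{MS25}, with its two parameter
vectors taken equal. Nothing is lost by this choice, since the logarithm of the
double integral is convex and symmetric in them. The two direct derivations in
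\cite{MS25} thus correspond to $t\downarrow0$ and $t=1$. We do not pursue the
further refinement that is outlined there.

\section{Summary and Outlook}
\label{sec:summary}

Under the regularity conditions of \cite{MS25}, both halves of the volume
formula follow by integrating (\ref{sandwich}). This dispenses with the central
limit theorem for memoryless constraints, and with ergodicity for constraints
with memory. For memoryless constraints, the upper half of (\ref{sandwich}) and
Jensen's inequality then give the second capacity bound as a single-letter
mutual information.

For $m\ge2$, we have not found a comparably simple evaluation of the second
bound. It would be interesting to know when the R\'enyi entropy rate of the
output can be computed for small $t$.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent
{\em Proof of Theorem \ref{thm:volume}.}
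Let $(s_1,\ldots,s_k)=\bs(\bx)$ in (\ref{sandwich}), so that the middle term is
the indicator of $\calS_n$. Integrating the right inequality gives
$\Vol\le e^{nG_n(\btheta)}$ for every $\btheta\ge0$. This proves part 1.

For part 2, let $\bbeta\in\reals^k$ be any point at which $G$ is differentiable
and $\nabla G(\bbeta)>0$, and let $\delta>\bbeta\bullet\nabla G(\bbeta)$. Put
$s_0=-\bbeta\bullet\bs(\bx)-n\delta$ and integrate the left inequality of
(\ref{sandwich}). For small $t>0$ and large $n$, all the integrals are finite,
and by (\ref{Gdef}),
\begin{equation}
\label{integrated}
e^{n\delta}\,\Vol\ge e^{nG_n(\bbeta)}-\sum_{j=1}^ke^{nG_n(\bbeta-t\be_j)}
-e^{n[G_n(\bbeta+t\bbeta)-t\delta]}.
\end{equation}
Each of the $k+1$ functions $G(\bbeta-t\be_j)$ and $G(\bbeta+t\bbeta)-t\delta$
equals $G(\bbeta)$ at $t=0$ and has a negative derivative there. Fix $t>0$ so
small that all of them are below $G(\bbeta)$. The first term on the right of
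(\ref{integrated}) then dominates as $n\to\infty$, and so
$\underline{v}\ge G(\bbeta)-\delta$. Letting $\delta$ decrease to
$\bbeta\bullet\nabla G(\bbeta)$, we conclude that
\begin{equation}
\label{tangent}
\underline{v}\ge G(\bbeta)-\bbeta\bullet\nabla G(\bbeta)
\qquad\mbox{whenever }\nabla G(\bbeta)>0.
\end{equation}
Now take $\bbeta=\btheta+\epsilon[\nabla^2G(\btheta)]^{-1}\one$. Then
$\nabla G(\bbeta)=\nabla G(\btheta)+\epsilon\one+o(\epsilon)$, which is positive
for small $\epsilon>0$. As $\epsilon\downarrow0$, (\ref{tangent}) and
(\ref{kkt}) give $\underline{v}\ge G(\btheta)\ge\omega(\bGamma)$. Together with
part 1, this proves part 2. $\Box$\\

\noindent
{\em Proof of Corollary \ref{cor:memory}.}
By (\ref{tangent}),
$\underline{v}\ge\omega(\bGamma)-\epsilon\,\btheta_\epsilon\bullet\one$. The
gradient of a convex function is monotone, so
$(\epsilon-\epsilon_0)(\btheta_\epsilon-\btheta_{\epsilon_0})\bullet\one\ge0$.
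Hence $\btheta_\epsilon\bullet\one\le\btheta_{\epsilon_0}\bullet\one$ for
$\epsilon<\epsilon_0$. Let $\epsilon\downarrow0$ and apply part 1 of Theorem
\ref{thm:volume}. $\Box$

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

For memoryless constraints, (\ref{tangent}) also gives the volume formula under
a strict feasibility condition alone. The statement is a form of Cram\'er's
theorem. The truncation below is standard \cite[Section 2.2]{DZ98}, and the
logarithmic barrier is borrowed from interior-point methods
\cite[Section 11.2]{BV04}.

\begin{proposition}
\label{prop:slater}
Let $m=1$. Suppose that for every non-zero $\ba\ge0$, the set
$\{x:~\ba\bullet(\bphi(x)-\bGamma)<0\}$ has positive measure. Then $v(\bGamma)$
exists and equals $\omega(\bGamma)$.
\end{proposition}

\noindent
{\em Proof.} Let $\calX_M\uparrow\calX$ be sets of finite positive measure on
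which $\bphi$ is bounded, and let $G^{(M)}$ be the function $G$ of the alphabet
$\calX_M$. Each $G^{(M)}$ is smooth on $\reals^k$, and $G^{(M)}\uparrow G$.

The continuous functions
$\ba\mapsto\int_{\calX_M}\max\{0,\ba\bullet(\bGamma-\bphi(x))\}\dd x$ increase
with $M$, and are eventually positive at each point of the simplex
$\{\ba\ge0:~\ba\bullet\one=1\}$. By compactness, one of them exceeds some
$\kappa>0$ on the whole simplex. Since $e^u\ge\max\{0,u\}$, for all large $M$,
\begin{equation}
\label{coercive}
G^{(M)}(\bbeta)\ge\log(\kappa\,\bbeta\bullet\one),\qquad\bbeta\ge0.
\end{equation}
Let $c<\omega(\bGamma)$. For such $M$, the sets
$\{\bbeta\ge0:~G^{(M)}(\bbeta)\le c\}$ are compact and decreasing, and their
intersection is empty. Fix $M$ for which this set is empty.

For $0<\epsilon<1/k$, the function
$G^{(M)}(\bbeta)-\epsilon\sum_j\log\eta_j$ on $\{\bbeta>0\}$ tends to infinity
at the boundary and, by (\ref{coercive}), at infinity. It therefore has a
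minimizer $\bbeta$, at which
$\partial G^{(M)}/\partial\eta_j=\epsilon/\eta_j>0$. Shrinking the alphabet can
only reduce the volume, so (\ref{tangent}), applied to $\calX_M$, gives
$\underline{v}\ge c-k\epsilon$. Let $\epsilon\downarrow0$ and
$c\uparrow\omega(\bGamma)$, and apply part 1 of Theorem \ref{thm:volume}.
$\Box$\\

In particular, let $\btheta\ge0$ satisfy $Z(\btheta)<\infty$, and suppose that
under $f_{\btheta}$, the vector $\bphi(X)$ has mean $\bGamma$ and a finite,
positive definite covariance matrix. For $\ba\ne0$, the variable
$\ba\bullet(\bphi(X)-\bGamma)$ has zero mean and positive variance, so it is
negative with positive probability. Proposition \ref{prop:slater} thus applies,
even if $\btheta$ is a boundary point of $\{Z<\infty\}$. Moreover,
$G(\bbeta)-G(\btheta)=\log\bE\{e^{-(\bbeta-\btheta)\bullet(\bphi(X)-\bGamma)}\}
\ge0$ by Jensen's inequality, and so $v(\bGamma)=\omega(\bGamma)=G(\btheta)$.

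\end{document}
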